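\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

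\title{The Sparsest Nonnegative Graph with Given Spectral Templates Is NP-Hard to Approximate within $N^{1-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of recovering a sparse graph from the eigenvectors, or \emph{spectral templates}, of the covariance of a signal diffused on it. Edge weights are nonnegative, there are no self-loops, and the filter is unknown and of unrestricted order. For every fixed $\epsilon>0$, we prove that finding an $N$-node graph with the given templates and at most $N^{2-\epsilon}$ edges is NP-hard. This holds even if the covariance is known exactly, has distinct eigenvalues, and is generated by a connected graph of maximum degree at most four. The sparsest adjacency matrix or normalized Laplacian is therefore NP-hard to approximate within $N^{1-\epsilon}$. The exponent is optimal, since on such inputs every feasible point is within a factor $N$. Unless $\mathrm{NP}=\mathrm{RP}$, recovery remains intractable when the true graph is the only feasible one with at most $N^{2-\epsilon}$ edges and is determined by polynomially many Gaussian signals. The proof rests on an exact realization of systems of local probability distributions by spectral templates, which also shows that every rational polytope is affinely isomorphic to a feasibility set.
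\end{abstract}

\section{Introduction}\label{S:intro}

Signal processing on graphs starts from a matrix, the graph-shift operator, that records which nodes interact directly. Often this matrix is not available and has to be learned from nodal observations~\cite{Mateos}. Segarra, Marques, Mateos, and Ribeiro~\cite{Segarra} showed how to do so without knowing the dynamics behind the data. If white noise is diffused on the graph, the output covariance has the eigenvectors of the shift. They proposed to treat these as \emph{spectral templates} and to select the sparsest shift that they diagonalize. They solved the resulting program through $\ell_1$ relaxations, and gave sufficient conditions for the relaxation to be exact.

Our subject is whether some efficient method could work for \emph{all} sparse graphs. There is reason for hope. Only $N$ eigenvalues are unknown, the absence of self-loops gives $N$ linear equations, and a graph of bounded degree satisfies almost $N^2/2$ more. We prove that the answer is nevertheless negative, for nonnegative weights and filters of unrestricted order. Fix $\epsilon>0$, and suppose that the exact covariance has distinct eigenvalues and comes from a connected graph of maximum degree at most four.
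\begin{itemize}
\item[i)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method always finds a feasible graph with at most $N^{2-\epsilon}$ edges. Nor can it always list $N^{2-\epsilon}$ node pairs that include the true edges.
\item[ii)] Unless $\mathrm{NP}=\mathrm{RP}$, the same is true under the promise that every feasible graph except the true one has more than $N^{2-\epsilon}$ edges. On the instances used, polynomially many Gaussian signals determine the graph exactly.
\end{itemize}
Both statements cover the two shifts on which~\cite{Segarra} concentrates, the adjacency matrix and the normalized Laplacian.

Exact minimization is described as NP-hard in~\cite{Segarra}, but no reduction is given, and we know of no published one. Other work has examined the feasible polytope~\cite{Pasdeloup}, identifiability from a zero diagonal~\cite{DeCastro}, the space of zero-diagonal matrices commuting with a graph~\cite{Coutinho}, and the stability of convex formulations~\cite{Liu}. Closest in spirit is~\cite{Babecki}, which describes the cone of combinatorial Laplacians with a given eigenbasis. Its universality and hardness theorems concern different objects, namely eigenpolytopes and graphical designs. Classical hardness results for sparse solutions of linear systems~\cite{Natarajan,Amaldi} let the reduction choose the equations freely. Here all equations come from one orthonormal basis. Thus all candidate graphs must commute with each other, and the true one must have distinct eigenvalues in order to explain the data.

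Section~\ref{S:problem} states the problem. Section~\ref{S:universal} constructs a covariance whose feasibility set is an exact copy of any prescribed system of locally consistent distributions. Such systems are familiar from the Sherali--Adams hierarchy~\cite{Sherali}, and their universality is due to Pr\r{u}\v{s}a and Werner~\cite{Prusa}. We keep degrees bounded with the device behind cube-connected cycles~\cite{Preparata}. Section~\ref{S:gap} encodes a Boolean circuit so that consistent distributions of small support reveal a satisfying input. That argument uses the expanders of Guruswami, Umans, and Vadhan~\cite{GUV}, and does not use the PCP theorem. It draws on Umans' use of dispersers for inapproximability~\cite{Umans}, on the pebble-game view of local consistency~\cite{Kolaitis}, and on the list-size gaps of Barto and Kozik~\cite{Barto}. Section~\ref{S:hard} combines the two constructions.

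\noindent\emph{Notation:} Matrices and real vectors are in boldface. The field with two elements is $\Ftwo$, and $U^*$ is the space of linear functionals on an $\Ftwo$-vector space $U$. The edges of a symmetric matrix $\bS$ are the unordered pairs $i\neq j$ with $S_{ij}\neq0$. The degree of a node is its number of neighbors. A vector $\be$ is cyclic for $\bM$ if the vectors $\bM^i\be$, $i\geq0$, span the whole space.

\section{Problem Statement}\label{S:problem}

Let $\bA$ be the adjacency matrix of an undirected graph on $N$ nodes. A white input $\mathbf{w}$ is passed through a filter $\bH=\sum_{l=0}^{N-1}h_l\bA^l$ with unknown coefficients. The signal $\mathbf{x}=\bH\mathbf{w}$ has covariance $\bC=\bH\bH^T$, and we say that $\bA$ \emph{generates} $\bC$. All covariances in this paper have distinct eigenvalues, so their unit eigenvectors $\bv_1,\ldots,\bv_N$ are unique up to sign and order. A matrix then has the form $\sum_k\lambda_k\bv_k\bv_k^T$ if and only if it commutes with $\bC$. The feasibility set of~\cite{Segarra} for adjacency matrices is therefore
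\begin{align}\label{E:feasible}
\cF(\bC):=\Big\{\bS=\bS^T\ \Big|\ &\bS\bC=\bC\bS,\ \ S_{ij}\geq0,\nonumber\\
&S_{ii}=0,\ \ \textstyle\sum_jS_{j1}=1\Big\}.
\end{align}
The sparse versions of the two problems posed there are the following.

\begin{problem}\label{Pr:exact}
Given $\bC$, find a member of $\cF(\bC)$ with as few edges as possible.
\end{problem}

\begin{problem}\label{Pr:samples}
Do the same given independent samples of $\mathbf{x}$.
\end{problem}

Our lower bounds hold on a restricted class of inputs.

\begin{definition}\label{D:admissible}
A pair $(\bA,\bC)$ is \emph{admissible} if:\\
A-1) $\bA\in\cF(\bC)$, and its graph is connected with maximum degree at most four;\\
A-2) both matrices have distinct eigenvalues and integer entries in $[0,3N^3]$; and\\
A-3) $\bC$ is positive definite with condition number at most three.
\end{definition}

In an admissible pair, $\bA$ generates $\bC$. Indeed, $\bC^{1/2}$ commutes with $\bA$, which has distinct eigenvalues, so it is a polynomial in $\bA$.

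\subsection{Normalized Laplacians and a trivial approximation}

Suppose that some template $\bv$ has positive entries. By the Perron--Frobenius theorem, this holds whenever a connected graph generates $\bC$. The feasibility set $\cF_{\rm L}(\bC)$ of~\cite{Segarra} for normalized Laplacians consists of the positive semidefinite matrices $\bL$ that commute with $\bC$, have unit diagonal and off-diagonal entries in $[-1,0]$, and satisfy $\bL\bv=\mathbf{0}$. Write $\rho(\bS)$ for the spectral radius.

\begin{proposition}\label{P:laplacian}
If some template is entrywise positive, then:\\
a) every member of $\cF(\bC)$ solves Problem~\ref{Pr:exact} within a factor $N-1$; and\\
b) the map $\bS\mapsto\bI-\bS/\rho(\bS)$ is an edge-preserving bijection from $\cF(\bC)$ onto $\cF_{\rm L}(\bC)$.
\end{proposition}
\begin{IEEEproof}
A feasible $\bS$ is nonnegative and nonzero, and has the positive eigenvector $\bv$. Hence $\bS\bv=\rho(\bS)\bv$ with $\rho(\bS)>0$. No node is isolated, so $\bS$ has between $N/2$ and $N(N-1)/2$ edges. This gives a). The matrix $\bI-\bS/\rho(\bS)$ is the normalized Laplacian of the graph with weights $v_iS_{ij}v_j$, and belongs to $\cF_{\rm L}(\bC)$. Conversely, for $\bL\in\cF_{\rm L}(\bC)$, the matrix $\bI-\bL$ is nonnegative, has zero diagonal, and fixes $\bv$. Exactly one of its positive multiples lies in $\cF(\bC)$.
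\end{IEEEproof}

Linear programming thus achieves the ratio $N-1$. Part b) allows us to work with adjacency matrices from now on.

\section{Universality of the feasibility set}\label{S:universal}

A \emph{marginal system} consists of a finite set of bits, a family of nonempty sets of bits called \emph{windows}, and a list of \emph{clauses}. Every singleton is a window. A clause $(I,\pi)$ forbids one pattern $\pi\in\Ftwo^I$ on a window $I$. A \emph{solution} is an assignment to all bits that violates no clause.

A \emph{local solution} $\mu$ gives each window $I$ a probability distribution $\mu_I$ on $\Ftwo^I$. Forbidden patterns must have probability zero, and any two distributions $\mu_I,\mu_{I'}$ must have the same marginal on $I\cap I'$. We identify each solution with the local solution made of its point masses.

If there are $J$ windows and clauses in total, and the largest window has $m$ bits, the \emph{size} of the system is
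\begin{equation}\label{E:size}
Z:=J^2m^22^m.
\end{equation}

We will turn each $\mu_I$ into a weighted Cayley graph. The eigenvalues of that graph are the Fourier coefficients of $\mu_I$, so agreement of marginals becomes a spectral condition.

\subsection{Construction of the base graph}\label{Ss:construction}

Take an $\Ftwo$-vector space with a basis consisting of a vector $f_0$ and one further vector $f_i$ for each bit $i$. For a set of bits $I$ and a clause $(I,\pi)$, define
\begin{align*}
U_I&:=\spn(\{f_0\}\cup\{f_i:i\in I\}),\\
U_{I,\pi}&:=\spn\{f_i+\pi_if_0:i\in I\}.
\end{align*}
Assignments on $I$ correspond to the functionals $a\in U_I^*$ with $a(f_0)=1$, bit $i$ having the value $a(f_i)$. Such a functional vanishes on $U_{I,\pi}$ exactly when the assignment is $\pi$.

Form a sequence of subspaces $W_1,\ldots,W_T$ by concatenating the following round trips from $U_\emptyset$. Successive trips share their endpoint.
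\begin{itemize}
\item For each ordered pair of windows $(I,I')$, possibly equal, add the bits of $I$ one at a time, starting with those of $I\cap I'$. On reaching $U_I$, retrace the steps.
\item For each clause $(I,\pi)$, go up to $U_I$ one bit at a time, step to $U_{I,\pi}$, and retrace the steps.
\end{itemize}
Of any two consecutive terms, one is a hyperplane in the other. Also $W_1=U_\emptyset$ and $T=O(J^2m)$. We call the subspaces in this sequence \emph{labels}.

Local solutions can be described in terms of labels. Call a family $(\mu_U)$ \emph{compatible} if each $\mu_U$ is a probability distribution on $U^*\setminus\{0\}$ and, for consecutive labels $U'\subset U$, restriction of functionals maps $\mu_U$ to $\mu_{U'}$. In such a family $\mu_{U_\emptyset}$ forces $a(f_0)=1$. The trips of the first kind force agreement on intersections, and those of the second kind enforce the clauses. We thus obtain a local solution. Conversely, a local solution defines $\mu_U$ by restriction from any window space $U_I\supseteq U$. The choice of $I$ does not matter, because $U_I\cap U_{I'}=U_{I\cap I'}$. Hence compatible families and local solutions are in affine bijection.

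Next we define an auxiliary graph $\Gamma$, whose vertices are called \emph{sites}. Let $\ell$ be the even number in $\{m+7,m+8\}$, and put $L:=T\ell$. The sites lie along a path. It begins with a \emph{tail} of sites $0,\ldots,L$, which carry the zero space. It continues with $T$ \emph{clusters} of $\ell$ sites each, and the sites of cluster $j$ carry $W_j$. In addition, a \emph{chord} joins the third site of each cluster to the second site of the next cluster with the same label, if there is one.

The graph $\Gamma$ has no cycle of length three or four. To see this, note that the chords form a matching and each spans more than $\ell$ steps of the path. A short cycle would thus consist of two chords and two path edges. But two chord ends are adjacent along the path only inside one cluster, and then the other two ends lie in different clusters.

The nodes of our graph are the pairs $(u,a)$, where $u$ is a site carrying a space $U$ and $a\in U^*$. Their number is $N=O(Z)$. Each tail site has a single node, and node $1$ in \eqref{E:feasible} is the one at tail site $0$. Given parameters $\theta,s,t$, the base adjacency matrix $\bB$ has two kinds of edges.
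\begin{itemize}
\item If sites $u,u'$ are adjacent and carry $U\supseteq U'$, join each $(u,a)$ to $(u',a|_{U'})$. The weight is $1$ inside the tail or inside a cluster, $s$ on the other path edges, and $t$ on chords.
\item In cluster $j$, choose nonzero $b_4,\ldots,b_{\ell-1}\in W_j^*$, with repetitions allowed. Require that $b_4,\ldots,b_{\ell-2}$ span $W_j^*$, and include all three nonzero elements if $\dim W_j=2$. Within the $i$th site, join $a$ to $a+b_i$. The weight is $\ell2^i$ for $4\leq i\leq\ell-2$, and $j\theta$ for $i=\ell-1$.
\end{itemize}
For positive parameters this graph is connected, since the $b_i$ span. Its maximum degree is at most three. A node at an end site of a cluster has one neighbor in that cluster and at most two outside it. Any other cluster node has two neighbors along the path and at most one more. The last tail node has three neighbors.

Let $\bPi$ be the diagonal projector onto the nodes outside the tail, and set
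\begin{equation}\label{E:MC}
\bM:=\bB+\bPi,\qquad\bC:=\bM+2N^3\bI.
\end{equation}
For a local solution $\mu$, let $\bX_\mu$ be block diagonal over the sites. It vanishes on the tail, and its $(a,a')$ entry at a site with label $U$ is $\mu_U(a+a')$.

These matrices split in a common Fourier basis. For a site $u$ carrying $U$ and $f\in U$, let $\be_{u,f}$ be supported on that site, with entries $|U|^{-1/2}(-1)^{a(f)}$. These vectors form an orthonormal basis. Let $\Gamma_f$ be the subgraph of $\Gamma$ induced by the sites whose space contains $f$, and put $\cE_f:=\spn\{\be_{u,f}:u\in\Gamma_f\}$.

Translation by $b$ multiplies $\be_{u,f}$ by $(-1)^{b(f)}$. The edges from $u$ to an adjacent site $u'$ send $\be_{u,f}$ to a positive multiple of $\be_{u',f}$ if $u'\in\Gamma_f$, and to zero otherwise. Thus $\bB$ and $\bM$ preserve each $\cE_f$. Their restrictions $\bB_f$ and $\bM_f$ are symmetric matrices whose off-diagonal support is exactly $\Gamma_f$ when $s,t>0$. For $f\neq0$ we have $\bM_f=\bB_f+\bI$. The matrix $\bM_0$ is nonnegative, with zero diagonal on the tail and positive diagonal elsewhere. Finally,
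\begin{equation}\label{E:blocks}
(\bB+\bX_\mu)|_{\cE_f}=
\begin{cases}\bM_0,&f=0,\\ \bB_f+\hat\mu(f)\bI,&f\neq0.\end{cases}
\end{equation}
Here $\hat\mu(f):=\sum_a\mu_U(a)(-1)^{a(f)}$, which by agreement of marginals is the same for all labels $U$ containing $f$.

\subsection{Selection of the weights}

Write $\be_i:=\be_{i,0}$ for tail site $i$. With $f$ ranging over the union of the labels, define
\begin{equation}\label{E:Phi}
\Phi(x):=\det(x\bI-\bM_0)\prod_{f\neq0}\ \prod_{\sigma=\pm1}\det\big((x-\sigma)\bI-\bB_f\big).
\end{equation}

\begin{proposition}\label{P:weights}
In time polynomial in $N$, one can find integers $\theta,s,t\in[1,5N^2+1]$ such that:\\
W-1) $\be_0$ is cyclic for $\bM_0$ on $\cE_0$; and\\
W-2) $\Phi$ has no repeated root.
\end{proposition}
\begin{IEEEproof}
In the unnormalized Fourier basis, the matrix entries are affine functions of $(\theta,s,t)$ with integer coefficients. Condition W-1) says that the determinant of $[\be_0,\bM_0\be_0,\ldots]$ is nonzero. This is a polynomial of degree at most $N^2$ in the parameters. Condition W-2) says that a discriminant, of degree at most $4N^2$, is nonzero. If neither polynomial vanishes identically, their product is nonzero somewhere on the stated grid, and exhaustive search finds such a point.

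For $s=1$ and $t=0$, the matrix $\bM_0$ is tridiagonal with nonzero entries next to the diagonal. Hence W-1) holds there.

For W-2), set $s=t=0$. Then $\Phi$ has one factor from the tail, which has simple roots and does not involve $\theta$. Each other factor belongs to a cluster $j$, a vector $f\in W_j$, and a sign $\sigma$, with $\sigma=1$ if $f=0$. It is the characteristic polynomial of a tridiagonal matrix with ones next to the diagonal. Let $p$ and $p^-$ be the characteristic polynomials of its leading submatrices of orders $\ell-2$ and $\ell-3$. The factor equals
\begin{equation}\label{E:factor}
(x-\sigma)^2p-(x-\sigma)p^--p\ \pm\ j\theta(x-\sigma)p.
\end{equation}
The three-term recurrence shows that $p$ and $p^-$ are coprime. Moreover $p(\sigma)$ is odd, since modulo two it is the adjacency determinant of a path of even order. So the two coefficients of \eqref{E:factor}, as a polynomial of degree one in $\theta$, are coprime. Therefore \eqref{E:factor} is irreducible in $\mathbb{R}[x,\theta]$.

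These factors are monic in $x$, and we check that they are distinct. The coefficient of $\theta$ determines $j$ and $p$. The sum of the roots of $p$ is
\[
\sigma(\ell-2)+\ell\sum_{i=4}^{\ell-2}2^i(-1)^{b_i(f)}.
\]
Its residue modulo $\ell$ determines $\sigma$, as $\ell\geq8$. The remaining sum determines every $b_i(f)$ in it, and hence $f$. Thus $\Phi$ is squarefree over $\mathbb{R}(\theta)$, and its discriminant is not identically zero.
\end{IEEEproof}

We fix these parameters from now on.

\subsection{Exact description of the feasibility set}

A matrix commuting with $\bM$ could, in principle, join any two sites. The tail prevents this.

\begin{lemma}\label{L:tail}
Let $\bS_0$ be a symmetric nonnegative matrix, indexed by the sites, that commutes with $\bM_0$. If its diagonal vanishes on the tail, then it is a multiple of $\bM_0$.
\end{lemma}
\begin{IEEEproof}
Define $P_0=1$, $P_1=x$, and $P_{i+1}=xP_i-P_{i-1}$. Then $\be_i=P_i(\bM_0)\be_0$ for $0\leq i\leq L$, and so
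\[
0=\be_i^T\bS_0\be_i=\be_0^T\bS_0P_i(\bM_0)^2\be_0.
\]
Each $P_i^2$ is even and has degree $2i$. A linear combination of these identities gives
\begin{equation}\label{E:orth}
(\bS_0\be_0)^T\bM_0^{2L}\be_0=0.
\end{equation}
Both vectors in \eqref{E:orth} are nonnegative. The second is positive at every even tail site. It is also positive at every site outside the tail, since these sites have loops and lie within distance $2L$ of site $0$. Hence $\bS_0\be_0$ is supported on odd tail sites. It follows that $\bS_0\be_0=q(\bM_0)\be_0$ for an odd polynomial $q$ of degree at most $L$. By commutation and W-1), $\bS_0=q(\bM_0)$.

Suppose that $q$ has degree $2j+1\geq3$. Consider tail site $L+1-j$, at distance $j$ from the first cluster. Its shortest closed walk of odd length goes to that cluster, takes a loop, and returns, in $2j+1$ steps. Only the leading term of $q$ contributes to the diagonal of $q(\bM_0)$ at this site, and its contribution is nonzero. This contradicts the hypothesis.
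\end{IEEEproof}

\begin{theorem}\label{T:embedding}
Given a marginal system of size $Z$, the matrix $\bC$ in \eqref{E:MC} has order $N=O(Z)$ and is computable in time polynomial in $Z$. It is positive definite, with distinct eigenvalues and a positive template. Moreover:\\
a) $\mu\mapsto\bB+\bX_\mu$ is an affine bijection from the local solutions onto $\cF(\bC)$;\\
b) $\bB+\bX_\mu$ has at least $\max_I|\supp\mu_I|^2$ edges; and\\
c) if $\mu$ is a solution, then $(\bB+\bX_\mu,\bC)$ is admissible.
\end{theorem}
\begin{IEEEproof}
The characteristic polynomial of $\bM$ divides $\Phi$, so its eigenvalues are distinct. Since $\bM$ is nonnegative and irreducible, it has a positive eigenvector. We have $N\geq16T$ and $\ell2^{\ell-2}\leq32N$, which together with the bounds on $\theta,s,t$ show that all row sums of $\bM$ are at most $N^3$. The eigenvalues of $\bC$ thus lie in $[N^3,3N^3]$.

The matrix $\bB+\bX_\mu$ is symmetric and nonnegative, has zero diagonal, and meets the normalization at node $1$. It commutes with $\bM$ by \eqref{E:blocks}, so it is feasible. The map in a) is clearly affine and injective. To prove that it is onto, take $\bS\in\cF(\bC)$. This matrix is a polynomial in $\bM$, so it has a restriction $\bS_f$ to each $\cE_f$.

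\emph{Step 1: the block pattern.} The $(u,u')$ entry of $\bS_0$ is a positive multiple of the sum of the entries of $\bS$ between sites $u$ and $u'$. Tail sites have one node each, so Lemma~\ref{L:tail} applies. The normalization at node $1$ then gives $\bS_0=\bM_0$. Since $\bS$ is nonnegative, its entire block between two distinct nonadjacent sites must vanish.

\emph{Step 2: the other frequencies.} Let $f\neq0$. By Step 1, the off-diagonal support of $\bS_f$ lies in $\Gamma_f$. Consider a path $u,v,w$ in $\Gamma_f$. There are no cycles of length three or four, so the $(u,w)$ entry of $\bS_f\bB_f=\bB_f\bS_f$ reads
\[
(\bS_f)_{uv}(\bB_f)_{vw}=(\bB_f)_{uv}(\bS_f)_{vw}.
\]
On a connected component of $\Gamma_f$, the ratio of $\bS_f$ to $\bB_f$ therefore has one value $\alpha$ on all edges. On that component, $\bS_f-\alpha\bB_f$ is diagonal and commutes with $\bB_f$, so it is a scalar matrix. Thus
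\begin{equation}\label{E:alphabeta}
\bS_f=\alpha\bB_f+\beta\bI\quad\text{on each component of }\Gamma_f.
\end{equation}

For $f\in U$, the chords put all clusters labeled $U$ in one component. Denote its scalars by $\alpha_U(f)$ and $\beta_U(f)$, and set $\alpha_U(0)=\beta_U(0)=1$, in agreement with $\bS_0=\bM_0$. Define real functions $\nu_U,\mu_U$ on $U^*$ by
\begin{align*}
\alpha_U(f)&=\textstyle\sum_a\nu_U(a)(-1)^{a(f)},\\
\beta_U(f)&=\textstyle\sum_a\mu_U(a)(-1)^{a(f)}.
\end{align*}
Both have total mass one. For consecutive labels $U'\subset U$, the scalars agree at every $f\in U'$. Hence restriction maps $\nu_U$ to $\nu_{U'}$ and $\mu_U$ to $\mu_{U'}$.

\emph{Step 3: nonnegativity.} In a cluster labeled $U$, the block of $\bS$ between the first two sites has entries $\nu_U(a+a')$. The diagonal block at the first site has entries $\mu_U(a+a')$. Both functions are therefore probability distributions, and $\mu_U(0)=0$. So $(\mu_U)$ is a compatible family.

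\emph{Step 4: the base graph is unchanged.} At a site where $\bB$ translates by $b$ with weight $\omega>0$, the diagonal entries of $\bS$ equal $\omega\nu_U(b)+\mu_U(0)$. Hence $\nu_U(b)=0$. For $U=U_{\{i\}}$ all nonzero $b$ occur, so $\nu_U$ is the point mass at zero. For any window $I$ and $i\in I$, the trip for $(I,\{i\})$ now shows that $a(f_0)=a(f_i)=0$ almost surely under $\nu_{U_I}$. Thus $\nu_{U_I}$ is the point mass at zero. Every label is reached by descending from some window space along the sequence, so the same holds for all $\nu_U$. Consequently $\alpha=1$ in \eqref{E:alphabeta}, and $\bS=\bB+\bX_\mu$. This proves a).

For b), the matrix $\bX_\mu$ has $2^{|I|}|\supp\mu_I|$ edges within a site labeled $U_I$, and $2^{|I|}\geq|\supp\mu_I|$.

For c), if $\mu$ is a solution then $\bX_\mu$ is a matching with unit weights. So $\bB+\bX_\mu$ is connected, has degree at most four, and has integer entries at most $N^3$. Each $\hat\mu(f)$ is $\pm1$. By \eqref{E:blocks}, the characteristic polynomial divides $\Phi$, so the eigenvalues are distinct.
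\end{IEEEproof}

The experiments in~\cite{Segarra} often yield a feasibility set with a single point. Theorem~\ref{T:embedding} implies that in general any polytope with rational data can occur. The deduction follows the idea of~\cite{Prusa}.

\begin{corollary}\label{C:polytope}
Given a nonempty polytope by rational inequalities, one can construct in polynomial time an integer covariance $\bC$ with distinct eigenvalues such that $\cF(\bC)$ is affinely isomorphic to the polytope.
\end{corollary}
\begin{IEEEproof}
After translating and adding slack variables, describe the polytope by nonnegative variables and equations with nonnegative integer coefficients on both sides. Compute the two sides by doublings and additions, naming each intermediate value. Scale all values into $[0,1]$ by a power of $1/2$, itself obtained from $1$ by halving. This gives an affinely isomorphic system of polynomial size, with variables in $[0,1]$ and equations of the forms $p=1$ and $p+p'=p''$.

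Represent each variable by the probability that a bit equals one. A clause on that bit imposes $p=1$. For each addition, use a window of three new bits that allows only $000$, $101$, and $011$. Tie each new bit to the bit of its variable by a window that allows only $00$ and $11$. Distinct windows share at most one bit, and each distribution is determined by its one-bit marginals. Local solutions thus correspond affinely and bijectively to points of the polytope. Apply Theorem~\ref{T:embedding} with $m\leq3$.
\end{IEEEproof}

\section{Local solutions of small support}\label{S:gap}

Local solutions can be found by linear programming, and they may exist when there is no solution. We now build systems in which a local solution certifies satisfiability unless one of its supports is nearly as large as the whole system. We use the following published result.

\begin{lemma}[Guruswami, Umans, and Vadhan~{\cite[Sec.~3]{GUV}}]\label{L:GUV}
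Fix a positive integer $\kappa$. For all $n$, $2\leq K\leq2^n$, and $0<\delta<1$, there are maps $h_1,\ldots,h_D$ from $\{0,1\}^n$ to a set of size at most $D^2K^{1+1/\kappa}$, where $D=O((n\log K/\delta)^{1+\kappa})$, such that
\[
\Big|\bigcup_{y=1}^Dh_y(\cX)\Big|\geq(1-\delta)D|\cX|\quad\text{whenever }|\cX|\leq K.
\]
The maps can be evaluated uniformly in time polynomial in $n$ and $\log(1/\delta)$.
\end{lemma}

In particular, for each such $\cX$ there is an index $y$ with
\begin{equation}\label{E:hash}
|h_y(\cX)|\geq(1-\delta)|\cX|.
\end{equation}
For that index, every fiber of $h_y$ in $\cX$ has at most $\delta|\cX|+1$ elements.

\begin{theorem}\label{T:gap}
Fix $0<\eta<1$ and $Z_0>0$. Given a Boolean circuit $\varphi$, one can construct in polynomial time a marginal system, of polynomially bounded size $Z\geq Z_0$, such that:\\
a) its solutions are in bijection with the satisfying inputs of $\varphi$; and\\
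b) if a local solution satisfies $|\supp\mu_I|\leq Z^{1-\eta}$ for all windows $I$, then every value that a bit takes with positive probability is its value in some solution.
\end{theorem}
\begin{IEEEproof}
Choose an integer $\kappa\geq2$ with
\begin{equation}\label{E:kappa}
(1-\eta)(1+1/\kappa)(1+5/\kappa)\leq1-1/\kappa.
\end{equation}
Let $\varphi$ have inputs $z_1,\ldots,z_{n'}$, where $n'\geq1$, and gates of fan-in at most two. Let $n$ be at least the number of its inputs and gates, and larger than a constant depending on $\eta$ and $Z_0$. Put $Q:=n^g$ for an integer constant $g$ chosen below. Apply Lemma~\ref{L:GUV} with $K=2Q$ and $\delta=1/n$, so that $D\leq n^{3(\kappa+1)}$ for large $n$. Strings shorter than $n$ are padded with zeros before hashing.

\emph{The system.} For each $i\leq n'$ and $y\leq D$, attach to $z_1,\ldots,z_i$ a circuit that computes $h_y(z_1,\ldots,z_i)$ on its own $b$ output wires, where $b:=\lfloor(1+2/\kappa)\log_2Q\rfloor$. The bits of the system are all wires of these circuits and of $\varphi$, including the inputs. A \emph{register} is either a single wire or the set of $b$ outputs of one hash circuit.

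For large $n$, the number $R$ of registers is at most $n^c$, where the integer $c$ depends on $\kappa$ but not on $g$. Choose $g:=\kappa\max\{c,6\kappa+7\}$. Then $R\leq Q^{1/\kappa}$. Also $2D^2(2Q)^{1+1/\kappa}\leq Q^{1+2/\kappa}$, so $b$ wires suffice for a hash value. Define the constants
\[
d:=g+1,\qquad r:=\kappa(2d+5),\qquad k:=r+2d+5.
\]
The windows are the nonempty unions of at most $k$ registers. The clauses forbid every incorrect pattern on the wires of a gate, and forbid the value zero at the output of $\varphi$. Statement a) is immediate.

We have $J=O(R^k)$ and $b\leq m\leq kb$. For large $n$ this gives $n\leq Z\leq Q^{k(1+5/\kappa)}$. Since $k=r(1+1/\kappa)$, inequality \eqref{E:kappa} yields
\begin{equation}\label{E:threshold}
Z^{1-\eta}\leq Q^{r(1-1/\kappa)}\leq(Q/R)^r.
\end{equation}

\emph{Views.} Let $\mu$ be as in b). A \emph{view of order $j\leq k$} is an assignment of positive probability on a union of at most $j$ registers. By agreement of marginals, the restriction of a view to a window is a view. For the same reason, a view of order $j<k$ can be extended to any further register, giving a view of order $j+1$. We say that a view \emph{fixes} a register if there is exactly one such extension. Every larger view that covers this register then gives it the same value.

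We need one observation. Suppose a view of order $k-3$ fixes $z_1,\ldots,z_i$. Then it fixes every wire computed from these inputs, at the correct value. Indeed, proceed gate by gate. Extend the view to the output of the gate in any way, and then to its inputs, whose values are already fixed. The clauses of the gate determine the output. A hash register whose wires are all fixed is fixed too.

\emph{Step 1: a view with few extensions.} Start from the one-bit view specified in b). We claim that it is contained in a view $e_0$ of order $r$ that has at most $Q$ extensions to each register.

If not, every view of order $r$ containing the initial one has more than $Q$ extensions to some register. Branch on such a register $r$ times in succession, choosing it separately on each branch. This produces more than $Q^r$ views. They are distinct, since any two conflict where their branches separate. Their domains range over at most $R^r$ windows. Some window thus has support larger than $(Q/R)^r$, contrary to \eqref{E:threshold}.

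\emph{Step 2: fixing all inputs with $d$ queries.} Consider decision trees that query registers adaptively and have a branch for every possible answer. An \emph{outcome} of a tree is a view that consists of $e_0$ and the answers along a root-to-leaf path. Any view containing $e_0$ can be extended to contain an outcome by following the tree, provided its order plus the depth is at most $k$.

We prove by induction on $i$ that there is a tree $\cT_i$ of depth at most $d$, all of whose outcomes fix $z_1,\ldots,z_i$. For $i=0$ take the empty tree. Given $\cT_i$, let $\cT^+$ be $\cT_i$ followed by a query of $z_{i+1}$. Each outcome of $\cT^+$ fixes a string $(z_1,\ldots,z_{i+1})$. Let $\cX$ be the set of these strings.

By the observation, an outcome fixing $x\in\cX$ fixes the register with indices $(i+1,y)$ at $h_y(x)$. The choice of $e_0$ then gives $|h_y(\cX)|\leq Q$ for every $y$. Therefore $|\cX|<2Q$, since a subset of size $2Q$ would violate \eqref{E:hash}.

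Define $\cT_{i+1}$ as follows. Begin with the candidate set $\cX$. At each step, query a register $(i+1,y)$ for which the current candidate set satisfies \eqref{E:hash}, and keep the candidates that match the answer. After $d$ steps the number of candidates is at most
\[
2Q\delta^d+\frac{1}{1-\delta}=\frac2n+\frac{n}{n-1}<2.
\]

Let $e$ be an outcome of $\cT_{i+1}$, and let $j\leq i+1$. Extend $e$ to $z_j$ in any way, and then extend it further by following $\cT^+$. The order is at most $r+2d+2\leq k$. The resulting view contains an outcome of $\cT^+$, which fixes some $x\in\cX$ together with all its hash values. So $x$ matches every answer in $e$, and is the only candidate left at that leaf. The value given to $z_j$ is $x_j$, which thus depends on $e$ alone. Hence $e$ fixes $z_j$, and the induction is complete.

\emph{Step 3: the solution.} Take any outcome of $\cT_{n'}$. It fixes all inputs, and hence fixes all wires at their correct values. The output clause shows that these inputs satisfy $\varphi$. The outcome contains the initial one-bit view, so this solution gives that bit the specified value.
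\end{IEEEproof}

The point of Step 2 is that the depth does not grow with $i$. Reading a new input costs one query, but the prefixes that remain possible are so few that $d$ hash queries again tell them apart.

\section{Hardness of topology inference}\label{S:hard}

Combining the two constructions gives the main result.

\begin{theorem}\label{T:main}
Fix $0<\epsilon<1/2$. A deterministic polynomial-time algorithm maps each Boolean circuit $\varphi$ to a positive definite integer matrix $\bC$ of some order $N$, with distinct eigenvalues and a positive template, such that:\\
a) if $\varphi$ is satisfiable, there is an $\bA$ for which $(\bA,\bC)$ is admissible;\\
b) if $\varphi$ is unsatisfiable, no member of $\cF(\bC)$ has at most $N^{2-\epsilon}$ edges; and\\
c) if $\varphi$ has exactly one satisfying input, $\bA$ is the only member of $\cF(\bC)$ with at most $N^{2-\epsilon}$ edges.
\end{theorem}
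\begin{IEEEproof}
Apply Theorem~\ref{T:gap} with $\eta=\epsilon/4$, and then Theorem~\ref{T:embedding}. Since $N=O(Z)$, we can choose $Z_0$ so that $N^{2-\epsilon}\leq Z^{2-2\eta}$. Statement a) follows from Theorem~\ref{T:embedding}c). The matrix $\bA$ has at most $2N\leq N^{2-\epsilon}$ edges.

Suppose that $\bS\in\cF(\bC)$ has at most $N^{2-\epsilon}$ edges. By Theorem~\ref{T:embedding}, $\bS=\bB+\bX_\mu$ for a local solution whose supports all have size at most $Z^{1-\eta}$. By Theorem~\ref{T:gap}b), a solution exists, which proves b). If the solution is unique, the same statement says that every bit takes its value in that solution with probability one. Then $\mu$ is that solution and $\bS=\bA$.
\end{IEEEproof}

Call an admissible pair \emph{$\epsilon$-isolated} if it has the uniqueness property in c). Such a graph is identifiable by a wide margin: it has at most $2N$ edges, while every competitor has more than $N^{2-\epsilon}$.

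\begin{corollary}\label{C:approx}
Fix $0<\epsilon<1/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm performs any one of the following tasks for every admissible pair, given $\bC$:\\
i) list at most $N^{2-\epsilon}$ node pairs that include all edges of some feasible shift;\\
ii) find a feasible shift with at most $N^{2-\epsilon}$ edges;\\
iii) solve Problem~\ref{Pr:exact} within a factor $N^{1-\epsilon}$.\\
Unless $\mathrm{NP}=\mathrm{RP}$, this remains true for randomized algorithms that succeed with probability $2/3$ on $\epsilon$-isolated pairs. Both statements also hold with $\cF_{\rm L}(\bC)$ in place of $\cF(\bC)$.
\end{corollary}
\begin{IEEEproof}
Run an algorithm for i), up to its time bound, on the matrix from Theorem~\ref{T:main}. Accept if it returns at most $N^{2-\epsilon}$ pairs and linear programming finds a member of $\cF(\bC)$ supported on them. By a) and b), this decides satisfiability. Task ii) solves i). Task iii) returns at most $2N^{2-\epsilon}$ edges, so for large $N$ it solves ii) with $\epsilon/2$ in place of $\epsilon$. Note that $\epsilon/2$-isolated pairs are $\epsilon$-isolated.

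An algorithm for isolated pairs gives a test that rejects all unsatisfiable circuits and accepts uniquely satisfiable ones with probability at least $2/3$. The Valiant--Vazirani theorem~\cite{Valiant} states that such a polynomial-time test implies $\mathrm{NP}=\mathrm{RP}$. For normalized Laplacians, Proposition~\ref{P:laplacian} shows that the feasible edge sets are the same.
\end{IEEEproof}

By Proposition~\ref{P:laplacian}a), the exponent in iii) cannot be improved. The corollary applies to $\ell_1$ minimization, to reweighted schemes that run in polynomial time, and to every other efficiently solvable relaxation. It also separates the statistical and computational costs of Problem~\ref{Pr:samples}.

\begin{corollary}\label{C:samples}
Fix $0<\epsilon<1/2$, and observe independent zero-mean Gaussian signals with the covariance of an $\epsilon$-isolated admissible pair $(\bA,\bC)$.\\
a) With unlimited computation, $O(N^6\log N)$ signals suffice to recover $\bA$ exactly with probability at least $1-1/N$.\\
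b) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $N$ recovers the edge set with probability at least $2/3$ for all such pairs.
\end{corollary}
\begin{IEEEproof}
Each product $x_ix_j$ is subexponential with scale $O(N^3)$. By Bernstein's inequality and a union bound, $O(N^6\log N)$ signals estimate every entry of $\bC$ with error below $1/2$, with probability at least $1-1/N$. Rounding gives $\bC$, and $\bA$ is the unique solution of Problem~\ref{Pr:exact}.

For b), a polynomial-time algorithm reads polynomially many signals to polynomially many bits. Given $\bC$, these data can be simulated in polynomial time within total variation distance $1/10$. The test in the proof of Corollary~\ref{C:approx} then accepts uniquely satisfiable circuits with probability greater than $1/2$, and never accepts unsatisfiable ones.
\end{IEEEproof}

\begin{remark}[Localized templates]\normalfont
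Hardness at bounded degree requires templates with many zero entries. Suppose that we know $c$ nodes such that no template vanishes on all of them. The corresponding rows of a feasible shift determine its eigenvalues, and hence the shift. If $\bA$ has degree at most $\Delta$, try all $N^{O(c\Delta)}$ possible supports of these rows. Each choice leaves a pointed polyhedron of dimension at most $c\Delta$, with $N^{O(c\Delta)}$ vertices to enumerate. For the correct choice, some vertex has its support inside that of $\bA$. So for fixed $c$ and $\Delta$, a shift at least as sparse as $\bA$ can be found in polynomial time.
\end{remark}

\begin{remark}[Scope]\normalfont
In our instances $\bB$ is the off-diagonal part of $\bC$, and only the matching $\bX_\mu$ is hidden. Exact recovery is thus hard even when all other edges are known, but the results do not exclude recovering a constant fraction of the edges. They are worst-case statements, and the filter may have order up to $N-1$. They make no claim about filters of bounded order, signed weights, or combinatorial Laplacians.
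\end{remark}

\section{Conclusions}

Spectral templates can encode any system of locally consistent distributions, and hence any rational polytope. Together with a hashing argument, this determines the approximation exponent of sparse topology inference for nonnegative adjacency matrices and normalized Laplacians. When a connected graph generates the data, a factor $N$ is trivial, whereas a factor $N^{1-\epsilon}$ is NP-hard even at maximum degree four. Unless $\mathrm{NP}=\mathrm{RP}$, bounded degree, exact templates, and identifiability by a wide margin do not together allow efficient recovery. Guarantees for efficient methods must use something more, such as a random model for the graph, delocalized templates, or a restriction on the filter.

\end{document}
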